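# THE MEASURABILITY OF OPTIMAL AND NEARLY OPTIMAL POLICIES IN FINITE HORIZON DISCRETE-TIME STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shreve and Bertsekas proved that finite horizon control problems on Borel spaces with lower semianalytic costs have, under finiteness or attainment hypotheses, universally measurable policies that are nearly optimal or optimal everywhere. They left open how much of this holds for analytically measurable policies. We show that their conclusions on near optimality all hold, under a weaker hypothesis imposed state by state, and that the cost functions of the policies can be made analytically measurable too. With no finiteness hypothesis, there are analytically measurable ε-optimal policies of both the nonrandomized semi-Markov and the randomized Markov type. This answers a question of those authors. Their conclusion on exact optimality fails for analytically measurable policies, even for a bounded Borel cost with a unique minimizer at every state. For bounded costs, we prove that the second level of Selivanovskii's hierarchy is the smallest σ-algebra between the Borel and universal ones that always supplies a nonrandomized Markov policy which is optimal wherever the optimum is attained.

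## 1. Introduction

Let a state $x_k$ evolve according to

$$x_{k+1}=f(x_k,u_k,w_k),\tag{1}$$

where the law of the disturbance $w_k$ depends on $x_k$ and on the control $u_k$. A policy $\pi=(\mu_0,\dots,\mu_{N-1})$ prescribes $u_k=\mu_k(x_k)$ and is judged by the expectation of

$$\sum_{k=0}^{N-1}g(x_k,u_k,w_k).\tag{2}$$

Dynamic programming (DP) treats this problem through the recursion

$$V_0=0,\qquad V_{k+1}(x)=\inf_u E\{g(x,u,w)+V_k[f(x,u,w)]\mid x,u\},\tag{3}$$

and assembles a policy from controls that attain, or nearly attain, the infimum. On uncountable spaces the functions $\mu_k$ must be measurable in some sense. Our subject is how much measurability can be demanded of them.

Three classes of policies have been prominent. Borel measurable policies, used by Blackwell [2] and Strauch [11], can in general be made ε-optimal only outside a null set of initial states. Blackwell, Freedman and Orkin [3] obtained ε-optimality at every state, for nonpositive costs, with analytically measurable policies. Shreve and Bertsekas [10] passed to universally measurable policies. Write $J_{k,\pi}$ for the $k$-stage cost of $\pi$ and $J_k^*$ for the optimal cost. Their main theorem for the Borel model [10, Cor. 5.2] has three parts, whose terms are defined in § 2.

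**(A)** If $J_k^*>-\infty$ everywhere for all $k\le N$, then $J_N^*=V_N$ and there is an ε-optimal policy for each $\varepsilon>0$.

**(B)** If $J_{k,\pi}<+\infty$ everywhere for all $\pi$ and all $k\le N$, then $J_N^*=V_N$. Moreover, for any positive $\varepsilon_n\downarrow0$, some sequence of policies exhibits $\{\varepsilon_n\}$ dominated convergence to optimality.

**(C)** If the infimum in (3) is attained for all $x$ and all $k<N$, then $J_k^*=V_k$ for $k\le N$, and there is a uniformly $N$-stage optimal policy.

For analytically measurable policies they obtained only (A), the obstacle being that analytic measurability is not preserved by composition. They also raised a specific question [10, § 1]. Under the hypothesis of (B), there are universally measurable ε-optimal policies that are nonrandomized and semi-Markov, and others that are randomized and Markov. Can these be chosen analytically measurable?

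The later work known to us leaves these matters open. The universal σ-algebra can be replaced by Selivanovskii's σ-algebra of C-sets, which is the union of a hierarchy of length $\omega_1$ [1], [9], [10]. Feinberg [6] proved general results on the sufficiency of nonrandomized Markov and semi-Markov policies. Yu [12, Thm. 3.3] obtained, for very general criteria, semi-Markov policies that are optimal where this is possible and ε-optimal elsewhere, again with universal measurability. The lack of a counterpart of (C) is a standard reason for going beyond analytically measurable policies [13, § 1], but we know of no earlier example showing that the counterpart is false. The counterexamples of Blackwell [2], Brown and Purves [4], and Burgess and Maitra [5] concern Borel selections.

We have two aims. The first is to show that analytic measurability is enough for near optimality. We prove (A) and (B) for analytically measurable policies whose costs are analytically measurable and converge monotonically. The two global hypotheses are replaced by one condition at the initial state $x$: either $V_N(x)>-\infty$, or no policy has cost $+\infty$ at $x$. We also answer the question above affirmatively, with no finiteness hypothesis. The obstacle of composition is avoided by a selection theorem in which the selector is chosen to compose well with countably many functions given in advance.

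The second aim is to locate exact optimality in Selivanovskii's hierarchy, whose first level is the analytic σ-algebra. The proof of (C) in [10] produces policies of the second level. We show that (C) is false at the first level. We then show that, for bounded costs and any finite horizon, the second level is both necessary and sufficient for the existence of Markov policies that are optimal wherever the optimum is attained.

Section 2 describes the model and § 3 states the results. Section 4 contains the selection theorem and the proofs concerning near optimality. Optimal policies are constructed in § 5, and the negative results are proved in § 6. Appendix A supplies a parametrization of policies used in §§ 4 and 5.

## 2. Problem formulation

We write $\mathbb R^*=[-\infty,+\infty]$ and, following [10], set $\infty-\infty=-\infty+\infty=+\infty$. Thus $\int h\,dq=\int h^+dq-\int h^-dq$ is always defined for measurable $h$, and is monotone in $h$. For $r\in\mathbb R^*$ and $\varepsilon>0$ put

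$$[r]_\varepsilon=\begin{cases}r+\varepsilon&\text{if }r>-\infty,\\-1/\varepsilon&\text{if }r=-\infty.\end{cases}$$

The indicator of $E$ is $\chi_E$, and the unit mass at $x$ is $\delta_x$. The space of sequences $z=(z(1),z(2),\dots)$ of positive integers is $\mathcal N$. Every nonempty closed subset of $\mathcal N$ has a lexicographically least element, found by minimizing one coordinate after another.

A *Borel space* is a space homeomorphic to a Borel subset of a complete separable metric space. For such a space $X$, let $\mathcal B_X$ be the Borel σ-algebra, $\mathcal A_X$ the σ-algebra generated by the analytic sets, and $\mathcal U_X$ the universal σ-algebra. Then $\mathcal B_X\subset\mathcal A_X\subset\mathcal U_X$. A function into a Borel space is *analytically measurable* if inverse images of Borel sets lie in $\mathcal A_X$. A function $h:X\to\mathbb R^*$ is *lower semianalytic* if $\{h<r\}$ is analytic for each real $r$. We use the following standard facts [1, Chap. 7], [7].

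(F1) Countable unions and intersections of analytic sets are analytic, and so are their images and inverse images under Borel maps. A nonempty analytic set is a continuous image of $\mathcal N$. Each analytic subset of $X$ is the projection of a closed subset of $X\times\mathcal N$.

(F2) Universal measurability is preserved by composition. If $q(dy|x)$ is a Borel stochastic kernel and $h:X\times Y\to\mathbb R^*$ is Borel, lower semianalytic or universally measurable, then $x\mapsto\int h(x,y)\,q(dy|x)$ has the same property.

(F3) If $h,h'$ are lower semianalytic and $\psi$ is Borel, then $h+h'$ and $h\circ\psi$ are lower semianalytic, and $\{(x,r)\in X\times\mathbb R^*:h(x)\le r\}$ is analytic. If $h$ is lower semianalytic on $X\times Y$ and $D\subset X\times Y$ is analytic, then $x\mapsto\inf_{y\in D_x}h(x,y)$ is lower semianalytic.

(F4) Every Borel space is Borel isomorphic to a Borel subset of $[0,1]$, and every uncountable one to $[0,1]$.

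Each set in $\mathcal A_X$ lies in the σ-algebra generated by some countable family of analytic sets. This gives one more fact.

(F5) Given countably many analytically measurable functions on $X$, there are analytic sets $E_1,E_2,\dots$ such that all of the functions are $\sigma(E_1,E_2,\dots)$-measurable. Equivalently, they are Borel functions of $j(x)=(\chi_{E_n}(x))_{n\ge1}$.

Let $\mathcal A^2_X$ be the σ-algebra generated by the sets

$$\psi^{-1}(A),\qquad \psi:X\to Z\text{ analytically measurable},\quad A\subset Z\text{ analytic},\tag{4}$$

where $Z$ ranges over Borel spaces. We have $\mathcal A_X\subset\mathcal A_X^2\subset\mathcal U_X$, and the composition of two analytically measurable functions is $\mathcal A^2_X$-measurable.

The sets (4) are exactly the results of Suslin's operation on members of $\mathcal A_X$. In one direction this holds because inverse images commute with the operation. In the other, given a scheme $(E_s)$, take $\psi=(\chi_{E_s})_s$ and let $A$ consist of the zero-one arrays that equal 1 along some branch. Hence $\mathcal A^2_X$ is the second level of Selivanovskii's hierarchy.

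Our *model* is the general Borel model of [10, § 6]. It consists of:

- nonempty Borel spaces $S$, $C$, $W$ of states, controls and disturbances;
- an analytic constraint set $\Gamma\subset S\times C$ whose sections $\Gamma_x$ are nonempty;
- a Borel stochastic kernel $p(dw|x,u)$ and a Borel function $f:S\times C\times W\to S$;
- a lower semianalytic cost $g:S\times C\times W\to\mathbb R^*$;
- a horizon $N\ge1$.

The formula $t(E|x,u)=p(\{w:f(x,u,w)\in E\}|x,u)$ defines a Borel kernel, and it remains valid for $E\in\mathcal U_S$.

Let $M$ be the set of universally measurable $\mu:S\to C$ with graph in $\Gamma$, and let $\Pi_k=M^k$. The word *policy*, unqualified, means an element of some $\Pi_k$. For universally measurable $J:S\to\mathbb R^*$ put

$$H(J)(x,u)=\int\{g(x,u,w)+J[f(x,u,w)]\}\,p(dw|x,u),$$

$$T_\mu(J)(x)=H(J)(x,\mu(x)),\qquad T(J)(x)=\inf_{u\in\Gamma_x}H(J)(x,u).$$

For $\pi=(\mu_0,\dots,\mu_{k-1})$ define, as in [10],

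$$J_{k,\pi}=(T_{\mu_0}\cdots T_{\mu_{k-1}})(0),\qquad J_k^*=\inf_{\pi\in\Pi_k}J_{k,\pi},\qquad V_k=T^k(0).\tag{5}$$

The set $\Pi_0$ contains only the empty policy, which has cost 0. By (F2) and (F3), $V_k$ and $H(V_k)$ are lower semianalytic. By monotonicity, $V_k\le J_k^*$.

Two wider classes will occur. A *randomized Markov policy* is a sequence of universally measurable kernels $\mu_k(du|x)$ with $\mu_k(\Gamma_x|x)=1$. As in [10, § 6], its cost is given by (5) with $T_\mu(J)(x)=\int H(J)(x,u)\,\mu(du|x)$. This cost is at least $V_N$.

A nonrandomized *semi-Markov policy* $\sigma$ is a sequence of universally measurable maps $\sigma_k:S\times S\to C$ with $\sigma_k(x_0,x)\in\Gamma_x$. It applies the control $\sigma_k(x_0,x_k)$ at stage $k$. Its cost $J_{N,\sigma}(x_0)$ is the cost at $x_0$ of the policy $(\sigma_k(x_0,\cdot))_{k<N}\in\Pi_N$, so $J_{N,\sigma}\ge J_N^*$.

A policy of any of these kinds is called analytically measurable if its components are. For a kernel this means that $\mu_k(B|\cdot)$ is analytically measurable for each Borel set $B$.

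A policy is *optimal at* $x$ if its cost there is $J_N^*(x)$, and *ε-optimal at* $x$ if its cost is at most $[J_N^*(x)]_\varepsilon$. When no state is named, every state is meant. We put

$$I_N=\{x:\text{some }\pi\in\Pi_N\text{ is optimal at }x\}.$$

A policy is *uniformly $N$-stage optimal* if, for every $k\le N$, its last $k$ components are optimal for the $k$-stage problem. A sequence $\{\pi_n\}$ exhibits *$\{\varepsilon_n\}$ dominated convergence to optimality* if

- $J_{N,\pi_n}\to J_N^*$;
- $J_{N,\pi_n}\le J_N^*+\varepsilon_n$ where $J_N^*>-\infty$;
- $J_{N,\pi_n}\le J_{N,\pi_{n-1}}+\varepsilon_n$ where $J_N^*=-\infty$.

## 3. Main results

Call a state $x$ *regular* if

$$V_N(x)>-\infty\qquad\text{or}\qquad J_{N,\pi}(x)<+\infty\ \text{ for all }\pi\in\Pi_N.$$

Propositions 1–3 hold for every model of § 2.

**PROPOSITION 1.** *Let $\varepsilon_n>0$ and $\varepsilon_n\downarrow0$. There are analytically measurable policies $\pi_n\in\Pi_N$, with analytically measurable cost functions, such that:*

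(a) *$J_{N,\pi_1}\ge J_{N,\pi_2}\ge\cdots$ everywhere;*

(b) *$J_{N,\pi_n}(x)\le V_N(x)+\varepsilon_n$ whenever $V_N(x)>-\infty$;*

(c) *$J_{N,\pi_n}(x)\downarrow V_N(x)=J_N^*(x)$ at every regular state $x$.*

Under the hypothesis of (B), all states are regular by definition. Under that of (A) they are regular because $V_N=J_N^*>-\infty$. We therefore obtain the following.

**COROLLARY 1.1.** *Suppose all states are regular. Then $J_N^*=V_N$, and the policies $\pi_n$ exhibit $\{\varepsilon_n\}$ dominated convergence to optimality. If also $J_N^*>-\infty$ everywhere, then $\pi_n$ is $\varepsilon_n$-optimal. In particular, (A) and (B) hold with analytically measurable policies.*

At a state that is not regular, $J_N^*$ and $V_N$ can differ, as the example in [10, § 3] shows. Even when all states are regular, $\Pi_N$ need not contain an ε-optimal policy. The following example is of a familiar kind.

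*Example.* Let $N=2$, $S=\{0,1,2,\dots\}$, $C=\mathbb R$ and $\Gamma=S\times C$. Let every state lead to 0. The cost is $x$ at a state $x\ge1$, and $u$ at the state 0. Then $J_2^*\equiv-\infty$, whereas $J_{2,\pi}(x)=x+\mu_1(0)$ for $x\ge1$.

This is why the question in [10] concerns randomized and semi-Markov policies. The next result answers it.

**PROPOSITION 2.** *Let $\varepsilon>0$.*

(a) *There is an analytically measurable randomized Markov policy $\pi$ with $J_{N,\pi}\le V_N+\varepsilon$ everywhere. In particular, $\pi$ is ε-optimal, and its cost is $-\infty$ wherever $V_N=-\infty$.*

(b) *There is an analytically measurable nonrandomized semi-Markov policy that is ε-optimal.*

*In both parts the policy can be chosen to have an analytically measurable cost function.*

We turn to exact optimality. Here it is enough for the control to be an analytically measurable function of the state together with the value $V_k$ at that state.

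**PROPOSITION 3.** *Let $\varepsilon>0$.*

(a) *There are analytically measurable maps $\rho_k:S\times\mathbb R^*\to C$ such that*

$$\mu_{N-k}(x)=\rho_k(x,V_k(x)),\qquad k=1,\dots,N,\tag{6}$$

*defines an $\mathcal A^2_S$-measurable policy in $\Pi_N$ that is ε-optimal on $\{V_N>-\infty\}$ and optimal on $I_N\cap\{V_N>-\infty\}$. Under the hypothesis of (C), this policy is uniformly $N$-stage optimal.*

(b) *There is a nonrandomized semi-Markov policy, with $\mathcal A^2_S\otimes\mathcal A_S$-measurable components, that is ε-optimal everywhere and optimal on all of $I_N$.*

To show that the second level is needed, we use *static* models. In these, $W$ is a single point, $\Gamma=S\times C$, $f(x,u,w)=x$, and $g=g(x,u)$ is bounded and Borel.

**PROPOSITION 4.** *There is a bounded Borel function $g:[0,1]^2\to\mathbb R$ such that $g(x,\cdot)$ has exactly one minimizer $\mu^*(x)$ for every $x$, and $\mu^*$ is not analytically measurable. For every $N$, the corresponding static model satisfies the hypothesis of (C) and has no analytically measurable optimal policy, even if randomization and dependence on the past are allowed.*

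It follows that the exact selection theorems of [4, Thm. 2] and [10, § 6] become false if "universally measurable" is replaced by "analytically measurable".

**PROPOSITION 5.** *Fix a nonempty Borel space $S$, a horizon $N$, and a σ-algebra $\mathcal G$ with $\mathcal B_S\subset\mathcal G\subset\mathcal U_S$. Consider the models with state space $S$, horizon $N$ and bounded $g$.*

(a) *Every such model has a $\mathcal G$-measurable ε-optimal policy in $\Pi_N$ for every $\varepsilon>0$ if and only if $\mathcal G\supset\mathcal A_S$.*

(b) *Every such model has a $\mathcal G$-measurable policy in $\Pi_N$ that is optimal on $I_N$ if and only if $\mathcal G\supset\mathcal A^2_S$.*

Part (a) is included for comparison. It combines [10, Cor. 5.1] with the idea of [2, Example 2].

*Remark.* For the narrower class of models satisfying the hypothesis of (C), Propositions 3 and 4 show that the second level is the lowest sufficient level of the hierarchy. We do not claim that it is the smallest sufficient σ-algebra for that class.

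## 4. Nearly optimal policies

The main tool is a strengthening of the Jankov–von Neumann lemma. It can be viewed as a parametrized form of Gandy's basis theorem, by which a nonempty $\Sigma^1_1$ set has a member whose hyperjump is as simple as possible [8, Chap. III]. The idea of deciding countably many analytic conditions while making the selection comes from there. The proof below uses no recursion theory. It applies the classical lexicographic selection [7, Thm. 18.1] to an enlarged closed set.

**SELECTION THEOREM.** *Let $X,Y$ be Borel spaces and let $h_1,h_2,\dots:X\times Y\to\mathbb R^*$ be analytically measurable.*

(a) *If $A\subset X\times Y$ is analytic, there is an analytically measurable $\varphi:\operatorname{proj}_XA\to Y$, with graph in $A$, such that*

$$x\mapsto h_n(x,\varphi(x))\ \text{ is analytically measurable for every }n.\tag{7}$$

(b) *Let $D\subset X\times Y$ be analytic with nonempty sections, let $F:X\times Y\to\mathbb R^*$ be lower semianalytic, and put $F^*(x)=\inf_{y\in D_x}F(x,y)$. For each analytically measurable $b:X\to\mathbb R^*$ there is an analytically measurable $\varphi:X\to Y$, with graph in $D$, that satisfies (7) and*

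$$F(x,\varphi(x))<b(x)\quad\text{whenever }F^*(x)<b(x).$$

*In particular, the choice $b=[F^*]_\varepsilon$ gives $F(x,\varphi(x))\le[F^*(x)]_\varepsilon$ for all $x$.*

*Proof.* (a) We may assume that $E_0=A$ is nonempty. By (F5), choose nonempty analytic sets $E_1,E_2,\ldots\subset X\times Y$ generating a σ-algebra for which all the $h_n$ are measurable. To obtain (7) it suffices to arrange that

$$\{x:(x,\varphi(x))\in E_n\}\in\mathcal A_X,\qquad n\ge1.\tag{8}$$

For $n\ge0$ let $e_n:\mathcal N\to E_n$ be continuous and onto. Partition the positive integers into infinite blocks $\Lambda_0,\Lambda_1,\dots$, and let $d_n=\min\Lambda_n$. For $z\in\mathcal N$, let $z^n\in\mathcal N$ list in order the coordinates of $z$ indexed by $\Lambda_n-\{d_n\}$. Define

$$Z=\{z\in\mathcal N:\ e_n(z^n)=e_0(z^0)\text{ for every }n\ge1\text{ with }z(d_n)=1\}.$$

Thus $z(d_n)=1$ asserts that the point $e_0(z^0)$ lies in $E_n$, and $z^n$ must then witness the assertion. The set $Z$ is closed.

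Write $e_0(z^0)=(\xi(z),\eta(z))$. Taking $z(d_n)=2$ for all $n$ shows that $\xi(Z)=\operatorname{proj}_XA$. For $x$ in this set, let $\zeta(x)$ be the lexicographically least element of the nonempty closed set $Z_x=\{z\in Z:\xi(z)=x\}$. Put $\varphi(x)=\eta(\zeta(x))$. Then $(x,\varphi(x))\in A$.

For a finite sequence $s$, let $P_s$ be the image under $\xi$ of the set of elements of $Z$ beginning with $s$. This set is analytic, and

$$\{x:\zeta(x)\text{ begins with }s\}=P_s-\bigcup_{s'}P_{s'},$$

where $s'$ ranges over the sequences of the same length that precede $s$ lexicographically. Hence $\zeta$ and $\varphi$ are analytically measurable. Relation (8) will follow from

$$(x,\varphi(x))\in E_n\iff\zeta(x)(d_n)=1.\tag{9}$$

The implication from right to left holds by the definition of $Z$. For the converse, suppose $(x,\varphi(x))\in E_n$ and $\zeta(x)(d_n)>1$. Alter $\zeta(x)$ on the block $\Lambda_n$ alone, obtaining $z$ with $z(d_n)=1$ and $e_n(z^n)=(x,\varphi(x))$. Then $z\in Z_x$. It agrees with $\zeta(x)$ before position $d_n$ and is smaller at that position, which contradicts the choice of $\zeta(x)$. This proves (9).

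(b) Enumerate the rationals as $r_1,r_2,\dots$. Apply (a) to $D$ to get $\varphi_0$, and to $D\cap\{F<r_i\}$ to get $\varphi_i$. The set $X_i=\{x:F^*(x)<r_i<b(x)\}$ belongs to $\mathcal A_X$ and lies in the domain of $\varphi_i$. Let $\varphi(x)=\varphi_i(x)$ for the least $i$ with $x\in X_i$, and let $\varphi(x)=\varphi_0(x)$ if there is no such $i$. Analytic measurability and (7) survive this countable pasting. Q.E.D.

Two lemmas on the mapping $H$ come next.

**LEMMA 1.** *Fix $(x,u)$. Write $t=t(\cdot|x,u)$ and $H(J)=H(J)(x,u)$. Let $J,J',J^n$ be universally measurable, and let $\gamma\ge0$ be real.*

(a) *If $J'\le J+\gamma$ $t$-a.e., then $H(J')\le H(J)+\gamma$.*

(b) *If $H(J)<+\infty$, then $g(x,u,\cdot)<+\infty$ a.e. and $J<+\infty$ $t$-a.e. If $H(J)$ is finite, both functions are finite a.e.*

(c) *If $J'\le J+\gamma$ on $\{J>-\infty\}$ and $H(J)>-\infty$, then $H(J')\le H(J)+\gamma$.*

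(d) *If $J^n\downarrow J$ $t$-a.e. and $H(J^1)<+\infty$, then $H(J^n)\downarrow H(J)$.*

*Proof.* Part (a) holds because the integral is monotone and commutes with the addition of a real constant.

If $H(J)<+\infty$, the positive part of the integrand is integrable. The integrand is then less than $+\infty$ a.e., and by our convention so are both of its summands. If $H(J)$ is finite, the integrand and its summands are finite a.e. This proves (b).

Part (c) is trivial when $H(J)=+\infty$, and otherwise follows from (b) and (a).

In (d), part (b) shows that almost surely no summand equals $+\infty$. The integrands therefore decrease a.e. to $g+J\circ f$. The first has an integrable positive part, so monotone convergence applies. Q.E.D.

**LEMMA 2.** *If $J$ is analytically measurable, so is $H(J)$.*

*Proof.* By (F1), the integrand $g+J\circ f$ is analytically measurable on $S\times C\times W$. Consider the sets $E\in\mathcal A_{S\times C\times W}$ for which

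$$(x,u)\mapsto\int\chi_E(x,u,w)\,p(dw|x,u)$$

is analytically measurable. They form a Dynkin system. It contains each analytic $E$, by (F2) applied to the lower semianalytic function $-\chi_E$. Analytic sets are closed under finite intersections, so the system is all of $\mathcal A_{S\times C\times W}$. Now approximate the positive and negative parts of the integrand by simple functions. Q.E.D.

*Proof of Proposition 1.* Put $\gamma_n=\varepsilon_n/N$. For $k=0,\dots,N$ we construct analytically measurable policies $\pi^k_n\in\Pi_k$, $n\ge1$, with costs $K_n^k$, and a countable set $Q_k\subset\Pi_k$. They will satisfy:

(i) $K_n^k$ is analytically measurable and nonincreasing in $n$;

(ii) $K^k_n\le V_k+k\gamma_n$ on $\{V_k>-\infty\}$;

(iii) $K_n^k\downarrow V_k$ on $R_k=\{x:J_{k,\pi}(x)<+\infty\text{ for all }\pi\in Q_k\}$.

For $k=0$, use the empty policy and $Q_0=\Pi_0$. Suppose the construction is complete for some $k<N$. By Lemma 2, the functions $h_n=H(K_n^k)$ are analytically measurable. For each $m\ge1$, part (b) of the Selection Theorem gives an analytically measurable $\nu_m\in M$ with

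$$T_{\nu_m}(V_k)\le[V_{k+1}]_{\gamma_m},\tag{10}$$

such that $L_{m,n}=T_{\nu_m}(K_n^k)$ is analytically measurable for every $n$.

Let $m_n(x)$ be the least $m\le n$ that minimizes $L_{m,n}(x)$ over $1\le m\le n$. Then $\mu_n(x)=\nu_{m_n(x)}(x)$ is analytically measurable. The policy $\pi_n^{k+1}=(\mu_n,\pi_n^k)$ has cost

$$K_n^{k+1}=\min_{m\le n}L_{m,n}.$$

Each $L_{m,n}$ is nonincreasing in $n$, so (i) holds for $k+1$.

If $V_{k+1}(x)>-\infty$, then $T_{\nu_n}(V_k)(x)>-\infty$. By (ii), Lemma 1(c) and (10),

$$K_n^{k+1}(x)\le L_{n,n}(x)\le T_{\nu_n}(V_k)(x)+k\gamma_n\le V_{k+1}(x)+(k+1)\gamma_n.$$

This is (ii) for $k+1$.

Finally, put

$$Q_{k+1}=\{(\nu_m,\pi):m\ge1,\ \pi\in Q_k\cup\{\pi_1^k\}\}.$$

Let $x\in R_{k+1}$ and fix $m$. Since $Q_k$ is countable, Lemma 1(b) gives $t(R_k|x,\nu_m(x))=1$. Also $L_{m,1}(x)<+\infty$. By (iii) and Lemma 1(d), $L_{m,n}(x)\downarrow T_{\nu_m}(V_k)(x)$ as $n\to\infty$. With (10), this yields

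$$V_{k+1}(x)\le\lim_nK_n^{k+1}(x)\le\inf_mT_{\nu_m}(V_k)(x)=V_{k+1}(x),$$

and the induction is complete.

Take $\pi_n=\pi_n^N$. Parts (a) and (b) are (i) and (ii). Every regular state lies in $\{V_N>-\infty\}\cup R_N$, and $V_N\le J_N^*\le J_{N,\pi_n}$. Hence (c) follows from (ii) and (iii). Q.E.D.

For semi-Markov policies we select an entire policy as a function of the initial state. This is the idea behind the method of strategic measures [11], [6], [12]. The version we need keeps track of the measurability of the resulting controls. It is proved in Appendix A.

**LEMMA 3.** *There are control functions $\mu^a\in M$, $a\in\mathcal N$, such that $(a,x)\mapsto\mu^a(x)$ is $\mathcal B_{\mathcal N}\otimes\mathcal A_S$-measurable, and lower semianalytic functions $G_k:\mathcal N^k\times S\to\mathbb R^*$, $k\ge0$, with the properties below. For $\theta=(\theta_0,\dots,\theta_{k-1})\in\mathcal N^k$ write $\pi^\theta=(\mu^{\theta_0},\dots,\mu^{\theta_{k-1}})$.*

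(a) *If $G_k(\theta,x)<+\infty$, then $G_k(\theta,x)=J_{k,\pi^\theta}(x)$. In particular, $G_k(\theta,\cdot)\ge J_{k,\pi^\theta}$.*

(b) *For each $\pi\in\Pi_k$ and each probability measure $q$ on $S$, there is a $\theta$ with $G_k(\theta,\cdot)=J_{k,\pi}$ $q$-a.e.*

Using (a), and (b) with $q=\delta_x$, we see that

$$J_N^*(x)=\inf_\theta G_N(\theta,x),\tag{11}$$

and that the infimum is attained exactly when $x\in I_N$. In particular, $J_N^*$ is lower semianalytic.

*Proof of Proposition 2.* (a) We use the standard device of a countable mixture. Put $\gamma=\varepsilon/N$. Suppose that $\pi$ is an analytically measurable $k$-stage randomized Markov policy whose cost $K$ is analytically measurable and satisfies $K\le V_k+k\gamma$ everywhere. For $k=0$ the empty policy qualifies.

Let $b_m=V_{k+1}+\gamma$ where $V_{k+1}>-\infty$, and $b_m=-2^m$ elsewhere. Lemma 2 and the Selection Theorem give an analytically measurable $\nu_m\in M$ such that $T_{\nu_m}(V_k)\le b_m$ and $L_m=T_{\nu_m}(K)$ is analytically measurable. By Lemma 1(a), $L_m\le b_m+k\gamma$. Define the analytically measurable kernel

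$$\mu(\cdot|x)=\sum_{m\ge1}2^{-m}\delta_{\nu_m(x)}.$$

The cost of $(\mu,\pi)$ is $\sum_m2^{-m}L_m^+-\sum_m2^{-m}L_m^-$, which is analytically measurable. Where $V_{k+1}>-\infty$, it is at most $V_{k+1}+(k+1)\gamma$. Elsewhere $L_m\le-2^m+k\gamma$ for all $m$, so the cost is $-\infty$. Induction on $k$ proves (a).

(b) Apply part (b) of the Selection Theorem to (11), with $b=[J_N^*]_\varepsilon$ and with every $h_n$ equal to $G_N$. We obtain an analytically measurable $\theta:S\to\mathcal N^N$ such that $G_N(\theta(x),x)$ is analytically measurable in $x$ and is at most $[J_N^*(x)]_\varepsilon$. Put

$$\sigma_k(x_0,x)=\mu^{\theta_k(x_0)}(x),\qquad k=0,\dots,N-1.\tag{12}$$

These maps are measurable for $\mathcal A_S\otimes\mathcal A_S\subset\mathcal A_{S\times S}$, and $J_{N,\sigma}(x)=J_{N,\pi^{\theta(x)}}(x)$.

If $J_N^*(x)<+\infty$, Lemma 3(a) gives $J_{N,\sigma}(x)=G_N(\theta(x),x)$. If $J_N^*(x)=+\infty$, both sides of this equation are $+\infty$. Hence $\sigma$ is ε-optimal and its cost is analytically measurable. Q.E.D.

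## 5. Optimal policies

As in Brown and Purves [4] and in [10], we first select a control for each prescribed level of cost and then substitute the optimal level. Lemma 3 lets us make the selection from an analytic set at every stage, so the complexity of the policy does not grow with the horizon.

*Proof of Proposition 3.* (a) Put $\gamma=\varepsilon/N$. For $1\le k\le N$, let $D_k$ consist of the triples $(x,r,u)\in S\times\mathbb R^*\times C$ such that $u\in\Gamma_x$ and one of the following holds:

(i) $r$ is real, and $H(J_{k-1,\pi})(x,u)\le r$ for some $\pi\in\Pi_{k-1}$;

(ii) $r=-\infty$ and $H(V_{k-1})(x,u)=-\infty$.

By Lemma 3 with $q=t(\cdot|x,u)$, the inequality in (i) holds for some $\pi$ if and only if $H(G_{k-1}(\theta,\cdot))(x,u)\le r$ for some $\theta$. The left side of the latter inequality is lower semianalytic in $(\theta,x,u)$. Therefore $D_k$ is analytic, and so is its projection $P_k$ on $S\times\mathbb R^*$.

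On $P_k$, let $\rho_k$ be an analytically measurable selector of $D_k$. Off $P_k$, put $\rho_k(x,r)=\nu_k(x)$, where $\nu_k\in M$ is analytically measurable and $T_{\nu_k}(V_{k-1})\le[V_k]_\gamma$. Define the policy by (6). Each component is a composition of two analytically measurable maps, so it is $\mathcal A_S^2$-measurable. Let $K_k$ be the cost of the last $k$ components.

Since $V_{k-1}\le J_{k-1,\pi}$ for every $\pi$,

$$T_{\mu_{N-k}}(V_{k-1})(x)=V_k(x)\qquad\text{if }(x,V_k(x))\in P_k.\tag{13}$$

Thus $T_{\mu_{N-k}}(V_{k-1})\le[V_k]_\gamma$ everywhere. By induction and Lemma 1(c), $K_k\le V_k+k\gamma$ on $\{V_k>-\infty\}$. This proves ε-optimality on $\{V_N>-\infty\}$.

Let $O_k$ be the set of states $x$ such that $V_k(x)$ is finite and equals $J_{k,\pi}(x)$ for some $\pi\in\Pi_k$. We claim that $K_k=V_k$ on $O_k$. This is clear for $k=0$. Assume it for $k-1$, let $x\in O_k$, and put $u=\mu_{N-k}(x)$. Then $(x,V_k(x))\in P_k$, so for some $\pi\in\Pi_{k-1}$,

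$$V_k(x)\le H(V_{k-1})(x,u)\le H(J_{k-1,\pi})(x,u)\le V_k(x).$$

The two integrands are ordered and have the same finite integral, so they agree a.e. By Lemma 1(b) we may cancel $g$, and we find that $V_{k-1}$ and $J_{k-1,\pi}$ are finite and equal $t(\cdot|x,u)$-a.e. The next state therefore lies in $O_{k-1}$ almost surely. The induction hypothesis gives

$$K_k(x)=H(K_{k-1})(x,u)=H(V_{k-1})(x,u)=V_k(x),$$

which proves the claim.

If $x\in I_N$ and $V_N(x)$ is finite, then $J_N^*(x)=V_N(x)$ by Proposition 1, so $x\in O_N$. If $V_N(x)=+\infty$, every policy is optimal at $x$. Our policy is thus optimal on $I_N\cap\{V_N>-\infty\}$.

Now assume the hypothesis of (C). By (C), $O_k$ contains every state at which $V_k$ is finite. At a state with $V_k(x)=-\infty$, condition (ii) holds for some $u\in\Gamma_x$. So (13) applies whenever $V_k(x)<+\infty$, and its conclusion is trivial when $V_k(x)=+\infty$. It follows that $K_k=V_k$ for all $k$.

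(b) The set $D=\{(x,r,\theta):G_N(\theta,x)\le r\}$ is analytic. Let $P$ be its projection on $S\times\mathbb R^*$, and let $\rho:P\to\mathcal N^N$ be an analytically measurable selector of $D$. By the observation following (11),

$$I_N=\{x:(x,J_N^*(x))\in P\}\in\mathcal A_S^2.$$

On $I_N$ put $\theta(x)=\rho(x,J_N^*(x))$. Off $I_N$ use the function $\theta$ from the proof of Proposition 2(b). Then $\theta$ is $\mathcal A^2_S$-measurable. By Lemma 3(a), the policy (12) has cost at most $G_N(\theta(x),x)$ at each $x$, so it has the stated properties. Q.E.D.

*Remark.* If $V_1,\dots,V_N$ are Borel, the policy (6) is analytically measurable. In that case (C) does hold for analytically measurable policies.

## 6. The necessity of the second level

An exact minimizer can be forced to decide infinitely many analytic conditions at once. The following lemma expresses this.

**LEMMA 4.** *Let $E_1,E_2,\dots$ be analytic subsets of a Borel space $X$, and let $j(x)=(\chi_{E_n}(x))_{n\ge1}$. There are a Borel space $\Omega$ and Borel maps $c:X\times\Omega\to[0,2]$ and $\kappa:\Omega\to\{0,1\}^\infty$ such that each $c(x,\cdot)$ has exactly one minimizer $\omega(x)$, and*

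$$c(x,\omega(x))\le1,\qquad\kappa(\omega(x))=j(x).$$

*Proof.* Define a continuous function $\lambda:\mathcal N\to[0,1)$ by

$$\lambda(z)=1-\sum_{i\ge1}2^{-(z(1)+\cdots+z(i))}.$$

It is strictly increasing for the lexicographic order. Indeed, suppose $z$ and $z'$ first differ at $m$, with $z(m)<z'(m)$, and put $s=z(1)+\cdots+z(m)$. The terms with $i\ge m$ sum to more than $2^{-s}$ for $z$, and to at most $2^{-s}$ for $z'$.

Let $E_n$ be the projection of a closed set $F_n'\subset X\times\mathcal N$. Let $F_n$ consist of the pairs $(x,z)$ such that either $z(1)=2$, or $z(1)=1$ and $(x,(z(2),z(3),\dots))\in F_n'$. The set $F_n$ is closed and has nonempty sections. The least element of its section at $x$ begins with 1 exactly when $x\in E_n$.

Let $\Omega$ be the product of countably many copies of $\mathcal N$. For $\omega=(\omega_1,\omega_2,\dots)$ put

$$c(x,\omega)=\begin{cases}\sum_n2^{-n}\lambda(\omega_n)&\text{if }(x,\omega_n)\in F_n\text{ for all }n,\\2&\text{otherwise.}\end{cases}$$

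The unique minimizer takes each $\omega_n$ to be the least element of the section of $F_n$ at $x$. Let the $n$th coordinate of $\kappa(\omega)$ be 1 if $\omega_n(1)=1$, and 0 otherwise. Q.E.D.

We combine the lemma with the classical diagonal argument over well-founded codes. The state will be a code for a set of states, and the optimal control will reveal whether the state belongs to the set it codes.

*Proof of Proposition 4.* Let $\Sigma$ be the set of finite sequences of positive integers, including the empty sequence $\emptyset$. Write $sn$ for $s$ followed by $n$. A *tree* is a subset of $\Sigma$ that contains $\emptyset$ and is closed under initial segments. The trees form a closed subset $\mathrm{Tr}$ of $\{0,1\}^\Sigma$. A tree is *well founded* if it has no infinite branch. The trees that are not well founded form an analytic set. Put

$$S=\mathrm{Tr}\times\mathcal N^\Sigma,$$

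and write its points as $x=(\tau,(a_s)_{s\in\Sigma})$.

Let $O_1,O_2,\dots$ be a base for $S\times\mathcal N$ that includes the empty set. The set

$$U=\Big\{(a,x)\in\mathcal N\times S:\ (x,z)\notin\bigcup_iO_{a(i)}\text{ for some }z\in\mathcal N\Big\}$$

is analytic. By (F1), every analytic subset of $S$ is a section $U_a$.

If $x=(\tau,(a_s))$ and $\tau$ is well founded, define subsets $B^x_s$ of $S$ by recursion on $\tau$:

$$B_s^x=U_{a_s}\cup\bigcup_{n:\,sn\in\tau}(S-B^x_{sn}),\qquad s\in\tau.\tag{14}$$

Every member of $\mathcal A_S$ has the form $B^x_\emptyset$. To see this, note first that the trees $\{\emptyset\}$ yield all analytic sets. Given codes for $B_1,B_2,\dots$, attach their trees below a new root whose label $a$ has $U_a$ empty. The result is a code for $\bigcup_n(S-B_n)$. The coded sets are therefore closed under complements and countable unions.

Apply Lemma 4 to the countable family of analytic sets

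$$E_*=\{x:\tau\text{ is not well founded}\},\qquad E_s=\{x:(a_s,x)\in U\}\quad(s\in\Sigma).$$

Denote the corresponding coordinates of $\kappa$ by $\kappa_*$ and $\kappa_s$. Let $C=\Omega\times\{0,1\}^\Sigma$. Call $(\omega,y)\in C$ *consistent with* $x$ in either of two cases:

(i) $\kappa_*(\omega)=1$ and $y\equiv0$;

(ii) $\kappa_*(\omega)=0$, $y$ vanishes off $\tau$, and for every $s\in\tau$,

$$y(s)=1\iff\big[\kappa_s(\omega)=1,\ \text{ or }\ y(sn)=0\text{ for some }n\text{ with }sn\in\tau\big].\tag{15}$$

Consistency is a Borel condition on $(x,\omega,y)$. Put $g(x,(\omega,y))=c(x,\omega)$ when it holds, and $g=2$ when it fails. Then $g$ is bounded and Borel, and $g\ge c$.

For $\omega=\omega(x)$, exactly one $y$ is consistent with $x$. Indeed, if $\tau$ is not well founded, case (i) applies. If $\tau$ is well founded, case (ii) applies and (15) determines $y$ by recursion. Call this element $y^x$.

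At $(\omega(x),y^x)$ the cost is $c(x,\omega(x))\le1$. Any other control either has $\omega\ne\omega(x)$ or is inconsistent, and so costs strictly more. Hence $\mu^*(x)=(\omega(x),y^x)$ is the unique minimizer.

When $\tau$ is well founded, induction on $\tau$ using (14) and (15) gives

$$y^x(s)=1\iff x\in B_s^x,\qquad s\in\tau.$$

Suppose $\mu^*$ were analytically measurable. Then $\Delta=\{x:y^x(\emptyset)=0\}$ would lie in $\mathcal A_S$, so $\Delta=B^x_\emptyset$ for some $x$ with a well-founded tree. For this $x$,

$$x\in\Delta\iff x\in B_\emptyset^x\iff y^x(\emptyset)=1\iff x\notin\Delta,$$

which is impossible. The spaces $S$ and $C$ are uncountable, so (F4) transfers the example to $[0,1]^2$.

In the static model the state never moves. Thus $V_k(x)=k\,g(x,\mu^*(x))$, and all the infima in (3) are attained. A policy of any kind that is optimal at $x$ must choose $\mu^*(x)$ with probability one at the first stage. If it is optimal everywhere, its first component is therefore not analytically measurable. Q.E.D.

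*Proof of Proposition 5.* Since $g$ is bounded, $V_N$ is finite. Sufficiency follows from Proposition 1 in part (a), and from Proposition 3(a) in part (b).

For necessity we use static models. In these,

$$J_{N,\pi}(x)=\sum_{k<N}g(x,\mu_k(x)),\qquad J_N^*=NV_1.$$

So if $\pi$ is optimal or ε-optimal at $x$, then $\mu_0$ has the same property in the one-stage problem.

Let $E\subset S$ be the projection of a closed set $F\subset S\times\mathcal N$. Take $C=\mathcal N$ and $g=1-\chi_F$. Then $I_N=S$, and every $\tfrac12$-optimal policy satisfies

$$E=\{x:(x,\mu_0(x))\in F\}.$$

If the policy is $\mathcal G$-measurable, then $E\in\mathcal G$. Hence the property in (a) and the property in (b) each imply $\mathcal G\supset\mathcal A_S$.

Now assume the property in (b), and let $E\subset S$ be a set of the form (4). By (F5) and (F1), $E=j^{-1}(A')$, where $j$ is as in Lemma 4 and $A'\subset\{0,1\}^\infty$ is analytic. Let $A'$ be the projection of a closed set $F\subset\{0,1\}^\infty\times\mathcal N$. With $\Omega$, $c$ and $\kappa$ from Lemma 4, take $C=\Omega\times\mathcal N\times\{0,1,2,\dots\}$ and

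$$g(x,(\omega,z,m))=c(x,\omega)+\begin{cases}1/m&\text{if }m\ge1,\\1-\chi_F(\kappa(\omega),z)&\text{if }m=0.\end{cases}$$

Then $V_1(x)=c(x,\omega(x))$. A control attains this value exactly when $\omega=\omega(x)$, $m=0$ and $(j(x),z)\in F$. Consequently $I_N=E$. For a $\mathcal G$-measurable policy that is optimal on $I_N$, we have

$$E=\{x:g(x,\mu_0(x))=V_1(x)\}.$$

Both sides of the defining equation are $\mathcal G$-measurable, the right side because $\mathcal G\supset\mathcal A_S$. Thus $E\in\mathcal G$, and so $\mathcal G\supset\mathcal A_S^2$. Q.E.D.

## Appendix A: A parametrization of policies

We begin with a standard approximation fact.

**LEMMA A.1.** *Let $S,Y$ be nonempty Borel spaces. There is a Borel map $\Phi:\mathcal N\times S\to Y$ with the following property. For each probability measure $q$ on $S$ and each universally measurable $\psi:S\to Y$, some $a\in\mathcal N$ satisfies $\Phi(a,\cdot)=\psi$ $q$-a.e.*

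*Proof.* By (F4), assume that $Y$ is a Borel subset of $[0,1]$, and fix $y_0\in Y$. Let $s_1,s_2,\dots$ enumerate the rational-valued simple functions over a countable algebra that generates $\mathcal B_S$. Put $\Phi(a,x)=\lim_is_{a(i)}(x)$ if the limit exists and lies in $Y$, and $\Phi(a,x)=y_0$ otherwise. The $s_i$ are dense in $L^1(q)$ for every $q$, so some sequence of them converges to $\psi$ $q$-a.e. Q.E.D.

*Proof of Lemma 3.* Let $\Gamma$ be the projection of a closed set $\hat\Gamma\subset S\times C\times\mathcal N$. Apply Lemma A.1 with $Y=C\times\mathcal N$, and write $\Phi_C$ for the first component of $\Phi$. The set

$$B=\{(a,x):(x,\Phi(a,x))\in\hat\Gamma\}$$

is Borel. Fix an analytically measurable $\bar\mu\in M$, and define

$$\mu^a(x)=\begin{cases}\Phi_C(a,x)&\text{if }(a,x)\in B,\\\bar\mu(x)&\text{otherwise.}\end{cases}$$

This map is $\mathcal B_{\mathcal N}\otimes\mathcal A_S$-measurable, and $\mu^a(x)\in\Gamma_x$. Put $G_0=0$ and, for $a\in\mathcal N$ and $\theta\in\mathcal N^k$,

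$$G_{k+1}((a,\theta),x)=\begin{cases}H(G_k(\theta,\cdot))(x,\Phi_C(a,x))&\text{if }(a,x)\in B,\\+\infty&\text{otherwise.}\end{cases}$$

By (F2) and (F3), each $G_k$ is lower semianalytic. We prove (a) and (b) by induction, the case $k=0$ being trivial.

(a) Suppose $G_{k+1}((a,\theta),x)<+\infty$. Then $(a,x)\in B$, so $u=\Phi_C(a,x)$ equals $\mu^a(x)$. By Lemma 1(b), $G_k(\theta,\cdot)<+\infty$ $t(\cdot|x,u)$-a.e. By the induction hypothesis, $G_k(\theta,\cdot)=J_{k,\pi^\theta}$ $t(\cdot|x,u)$-a.e. Therefore

$$G_{k+1}((a,\theta),x)=T_{\mu^a}(J_{k,\pi^\theta})(x)=J_{k+1,\pi^{(a,\theta)}}(x).$$

(b) Let $(\mu,\pi)\in\Pi_{k+1}$ and $q$ be given. Part (a) of the Selection Theorem gives an analytically measurable $\beta:\Gamma\to\mathcal N$ with $(x,u,\beta(x,u))\in\hat\Gamma$. The map $\psi(x)=(\mu(x),\beta(x,\mu(x)))$ is universally measurable, so we may choose $a$ with $\Phi(a,\cdot)=\psi$ $q$-a.e. For $q$-almost every $x$ we then have $(a,x)\in B$ and $\Phi_C(a,x)=\mu(x)$. Put

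$$q'(\cdot)=\int t(\cdot\,|x,\Phi_C(a,x))\,q(dx).$$

By the induction hypothesis, there is a $\theta$ such that $G_k(\theta,\cdot)=J_{k,\pi}$ outside a Borel $q'$-null set. For $q$-almost every $x$, that set is also null for $t(\cdot|x,\Phi_C(a,x))$. Hence

$$G_{k+1}((a,\theta),x)=H(J_{k,\pi})(x,\mu(x))=J_{k+1,(\mu,\pi)}(x)$$

for $q$-almost every $x$. Q.E.D.
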